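\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\allowdisplaybreaks
\title{\Large Optimal rates for safe output-feedback learning on a single trajectory for a class of analytic nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A controller that learns a plant during its only run, from noisy outputs and under state constraints, is at a disadvantage against one that knows the plant and its state. In this paper, the size of that disadvantage is determined for real-analytic second-order systems in Brunovsky form. The initial state and finitely many parameters lie in a known compact semialgebraic set, and the noise and unmodeled dynamics are bounded by a small known $\epsilon$. Suppose that the control effectiveness has full column rank and that the initial position does not determine the behavior of the plant. Then the least loss of cost and safety margin that can be guaranteed over finite-horizon tasks, with bounded inputs and Lipschitz costs, is of exact order $\epsilon^{\gamma}$. The exponent $\gamma$ is rational and is determined by finitely many Lie derivatives. No persistent excitation, identifiability, or safe backup policy is assumed. If the origin is an equilibrium with controllable linearization, the same rate is attained with safety for all time, relative to exponentially decaying trajectories with a fixed safety margin and up to a running cost of order $\epsilon^2$. If the value function is smooth with a suitable compact sublevel set, and the plant is identifiable from Lie derivatives of order $N$, the rate $\epsilon^{1/N}$ is attained, and it is optimal under a nondegeneracy condition. Computation time is not counted.
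\end{abstract}

\section{Introduction}
An autonomous system that cannot be restarted has to learn and perform in the same run. If only its position is measured and its dynamics are uncertain, then its first actions are taken without the information needed to choose them well. This paper asks how much cost and safety margin must be given up as a result, and which controllers give up no more than that.

Safe model-based reinforcement learning based on a barrier transformation was developed for state feedback in \cite{Yang,Greene} and was extended to parametric uncertainty in \cite{MahmudP}. The starting point of this paper is the work of Mahmud, Abudia, Nivison, Bell, and Kamalapurkar \cite{Source}, who treat output feedback for systems in Brunovsky form. They establish local ultimate boundedness for a known model and box constraints, given a smooth value function and an excitation condition that cannot be guaranteed in advance. They leave open the extension to other safe sets, to parametric uncertainty, and to unmodeled dynamics. They also expect output feedback to cost more than state feedback, but do not quantify the difference.

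Later work supplies further sufficient conditions. In \cite{Ogri}, an unknown drift is handled using an adaptive observer and robust barrier functions, given a known control effectiveness, an accurate initial estimate, and excitation conditions. Output-feedback safety under input bounds is obtained in \cite{vanWijk} from a known model and a backup controller. Probabilistic certificates are computed from previously collected input-output data in \cite{Lef}. Sharp performance limits are known for particular models, such as constrained linear-quadratic control \cite{Hutch} and scalar adversarial adaptive control \cite{Ho}. The role of the information available before a safe controller must commit is studied in \cite{Sal}. None of these results determines the optimal loss for general nonlinear families under output feedback.

The development draws on several classical ideas. Sussmann \cite{Sussmann} showed that an analytic system admits one input that separates all distinguishable states. Alternating such inputs with control is the basis of the stabilization results in \cite{Coron,ShimTeel}. Identification of analytic systems from random or rough inputs is studied in \cite{Musavi,Boulle}. Noetherian chains of derivatives are used in observability theory \cite{GK} and in the Bautin-ideal approach to Bernstein inequalities \cite{FY}. Describing a minimax rate by a modulus over indistinguishable pairs is standard in statistics \cite{DL}. What is needed here is a sharp quantitative form of Sussmann's theorem: one probe, rescaled in time, is as informative as the best bounded input, up to a constant, for all pairs of plants and all short durations.

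In this paper, that estimate is used to prove three results. Theorem \ref{thm:main} gives the exact order $\epsilon^\gamma$ of the worst-case finite-horizon loss, for every analytic family of the form below that satisfies a nontriviality condition and a rank condition. Theorem \ref{thm:inf} attains this rate with safety for all time when the linearization at the origin is controllable. It thereby addresses the extensions left open in \cite{Source}, for analytic models and small unmodeled dynamics. Theorem \ref{thm:smooth} gives the rate $\epsilon^{1/N}$ for a fixed cost when the value function is smooth and the plant is identifiable at order $N$, with a matching lower bound under a nondegeneracy condition.

\section{Problem Formulation}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:sys}
\dot x_1=x_2,\qquad \dot x_2=f(x,\theta)+g(x,\theta)u+d(t),\qquad y=x_1+\nu(t),
\end{equation}
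with state $x=[x_1;x_2]\in\mathbb R^{2n}$, input $u\in\mathbb R^m$, and a constant parameter $\theta$ in an open set $\Theta\subset\mathbb R^l$. A known model ($l=0$) and underactuation ($m<n$) are allowed. The functions $f$ and $g$ are known and real-analytic on $\mathcal M\coloneqq\mathbb R^{2n}\times\Theta$. The unmodeled dynamics $d$ and the noise $\nu$ are arbitrary measurable signals with $\|d(t)\|\le\epsilon$ and $\|\nu(t)\|\le\epsilon$.

A pair $p=(x^0,\theta)$ is called a \emph{candidate}. The true candidate is only known to lie in a set $P\subset\mathcal M$, whose projection onto $\Theta$ is denoted by $\Theta_P$. The \emph{nominal} state and output of $p$ under the input $u$, obtained with $d=\nu=0$, are denoted by $x_p^u$ and $y_p^u$, and $p^u(t)\coloneqq(x_p^u(t),\theta)$.

\begin{assum}\label{as:P}
The set $P$ is compact and semialgebraic. It contains two candidates with the same initial position whose nominal outputs differ under some bounded input.
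\end{assum}
The second condition holds, for example, if two candidates have equal positions and different velocities.

A \emph{controller} is a deterministic causal map from $y$ to a locally square integrable $u$ for which the closed loop has unique solutions. It may depend on $f$, $g$, $P$, $\epsilon$, and the task, and its computations are treated as instantaneous.

Fix $T>0$, a compact input set $U\subset\mathbb R^m$ with the origin in its interior, and an open ball $B(0,\chi)$ that contains all initial states in $P$. A \emph{task} consists of a horizon $t_f\in(0,T]$, an open safe set $S\subset B(0,\chi)$, and a cost $\int_0^{t_f}\ell(t,x,u)\,\mathrm dt$. The running cost $\ell\geq0$ is integrable in $t$ and satisfies
\[
|\ell(t,x,u)-\ell(t,x',u')|\le\|x-x'\|+\|u-u'\|.
\]
A trajectory has \emph{clearance} $\mu$ if its distance from the complement of $S$ is always at least $\mu$. Let $J_\mu(p)$ be the infimum of the cost over the $U$-valued inputs for which $x_p^u$ has clearance $\mu$, with $\inf\emptyset=\infty$. This is the performance available to a fully informed controller.

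\begin{defn}
A $U$-valued controller has \emph{loss} at most $\mu>0$ on a task if the following holds for every $p\in P$ with $J_\mu(p)<\infty$ and all admissible $d$ and $\nu$: the state stays in $S$ on $[0,t_f]$, and the cost is at most $J_\mu(p)+\mu$. The \emph{minimax loss} $\mathcal R(\epsilon)$ is the infimum of those $\mu$ for which every task admits such a controller.
\end{defn}

The objective is to determine $\mathcal R(\epsilon)$ as $\epsilon\to0$, and to obtain corresponding guarantees for infinite-horizon regulation. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend on the fixed problem data and on the probe chosen below. They do not depend on $\epsilon$, the probing time, the candidates, $d$, $\nu$, or the finite-horizon task.

In the following, Section \ref{sec:sep} quantifies how quickly two candidates can be told apart, and Section \ref{sec:est} defines the exponent $\gamma$ and an estimator. Section \ref{sec:main} determines the minimax loss, Section \ref{sec:inf} treats the infinite horizon, and Section \ref{sec:ex} computes the exponents in examples.

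\section{Separation of Candidates}\label{sec:sep}
In this section, $P$ may be any compact subset of $\mathcal M$. On $\mathcal M$, let $h(x,\theta)\coloneqq x_1$, and define the vector fields $F_0\coloneqq[x_2;f;0]$ and $F_i\coloneqq[0;g_i;0]$, where $g_i$ is the $i$th column of $g$. For a word $w=i_1\cdots i_k$ in the letters $0,\dots,m$, let $|w|\coloneqq k$ and
\[
h_w\coloneqq L_{F_{i_k}}\cdots L_{F_{i_1}}h,\qquad
\Delta_k(p,q)\coloneqq\max_{|w|=k}\|h_w(p)-h_w(q)\|.
\]
The Brunovsky form gives
\begin{equation}\label{eq:words}
h_\emptyset=x_1,\quad h_0=x_2,\quad h_i=0,\quad h_{00}=f,\quad h_{0i}=g_i\qquad(i\geq1).
\end{equation}

\subsection{Analysis of trajectories}
The following lemma shows that finitely many of the $\Delta_k$ control the difference between two candidates under every input.

\begin{lem}\label{lem:finite}
There is an integer $N_P$ such that $\rho\coloneqq\max_{k\le N_P}\Delta_k$ satisfies (a) below. Any integer for which (a) holds also satisfies (b).
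\begin{enumerate}
\item[(a)] For every $k$ there is a constant $C$ such that $\Delta_k\le C\rho$ on $P\times P$.
\item[(b)] For every $k$, every compact $K\subset\mathcal M$, and every $E>0$, there is a constant $C$ such that
\[
\Delta_k\big(p^u(t),q^u(t)\big)\le C\rho(p,q)
\]
whenever $p,q\in P$, $\int_0^t(1+\|u\|)\le E$, and both trajectories stay in $K$ on $[0,t]$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

By \eqref{eq:words}, part (b) bounds the difference of the full states, including the unmeasured velocities. Distinct candidates with $\rho=0$ are allowed. They have identical state trajectories and never need to be told apart.

Fix such an $N_P$, and for $\tau\in[0,1]$ define
\[
\sigma_\tau(p,q)\coloneqq\max_{k\le N_P}\tau^k\Delta_k(p,q),
\]
with $0^0=1$. On $P\times P$, for each fixed $k$,
\begin{equation}\label{eq:sigma}
\tau^{N_P}\rho\le\sigma_\tau,\qquad \tau^k\Delta_k\le C\sigma_\tau.
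\end{equation}
For $k>N_P$, the second inequality follows from the first and Lemma \ref{lem:finite}(a).

\subsection{Probing inputs}
With $u_0\coloneqq1$, define the iterated integrals $E_\emptyset[u]\coloneqq1$ and $E_{iw}[u](t)\coloneqq\int_0^tu_i(s)E_w[u](s)\,\mathrm ds$.

\begin{defn}
A bounded measurable $v:[0,1]\to\mathbb R^m$ is a \emph{probe of order} $N$ if the functions $E_w[v]$, $|w|\le N$, are linearly independent on $[0,1]$. Its rescaling to $[0,\tau]$ is $v_\tau(t)\coloneqq v(t/\tau)$.
\end{defn}
For a given $N$, this condition does not involve the plant, and it can be checked offline using a Gram matrix.

\begin{lem}\label{lem:probe}
For all $N$ and all $r>0$, there is a piecewise constant probe of order $N$ with $\|v(s)\|\le r$.
\end{lem}
\begin{proof}
See Appendix \ref{app:probe}.
\end{proof}

\begin{lem}\label{lem:two}
Let $v$ be a probe of order $N_P$ and let $\overline u>0$. There are $T_0\in(0,1]$ and $c,C>0$ such that, for all $p,q\in P$ and $\tau\in(0,T_0]$,
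\begin{align}
\max_{t\le\tau}\|y_p^{u}(t)-y_q^{u}(t)\|&\le C\sigma_\tau(p,q)\quad\text{whenever }\int_0^\tau\|u\|\le\overline u\tau,\label{eq:up}\\
\max_{t\le\tau}\|y_p^{v_\tau}(t)-y_q^{v_\tau}(t)\|&\geq c\,\sigma_\tau(p,q).\label{eq:low}
\end{align}
\end{lem}
\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

The following section converts these two bounds into a rate.

\section{Error Bounds for the Estimator}\label{sec:est}
Define
\begin{equation}\label{eq:omega}
\omega(\epsilon)\coloneqq\max\big\{\tau\in[0,1]\;\big|\;\rho(p,q)\geq\tau\text{ and }\sigma_\tau(p,q)\le\epsilon\text{ for some }p,q\in P\big\}.
\end{equation}
The maximum exists by compactness. It describes the worst dilemma that a learner can face: two candidates differ in behavior by $\tau$, yet cannot be told apart before time $\tau$.

\begin{lem}\label{lem:gamma}
Under Assumption \ref{as:P}, there is a rational number $\gamma\in[1/(N_P+1),1]$ such that $\omega(\epsilon)/\epsilon^\gamma$ has a positive finite limit as $\epsilon\to0$. Moreover, $\gamma=1/(N_P+1)$ if $P$ contains a continuous path $(q_s)_{s\in[0,1]}$ such that $\rho(q_0,q_1)>0$ and $\Delta_k(q_0,q_s)=0$ for all $s$ and all $k<N_P$.
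\end{lem}
\begin{proof}
See Appendix \ref{app:gamma}.
\end{proof}
Another valid choice of $N_P$ changes $\rho$ and $\sigma_\tau$ by bounded factors, and hence gives the same $\gamma$.

Fix a $U$-valued probe $v$ of order $N_P$. The estimator applies $v_\tau$ on $[0,\tau]$ and selects
\begin{equation}\label{eq:fit}
q\in\operatorname*{arg\,min}_{q'\in P}\ \sup_{t\le\tau}\|y(t)-y_{q'}^{v_\tau}(t)\|.
\end{equation}

\begin{lem}\label{lem:est}
Under Assumption \ref{as:P}, there is $\Lambda\geq1$ such that, for all small $\epsilon>0$, the choice $\tau=\Lambda\epsilon^\gamma$ gives $\epsilon\le\tau$ and $\rho(p,q)<\tau$, where $p$ is the true candidate.
\end{lem}
\begin{proof}
By Gr\"onwall's inequality, $p$ fits the data to within $C\epsilon$, and hence so does $q$. By \eqref{eq:low}, $\sigma_\tau(p,q)\le C_0\epsilon$, with $C_0$ independent of $\tau\le T_0$. By Lemma \ref{lem:gamma}, $\Lambda$ can be selected so that $\tau>\omega(C_0\epsilon)$ for small $\epsilon$. Then \eqref{eq:omega} excludes $\rho(p,q)\geq\tau$. Finally, $\epsilon\le\tau$ because $\gamma\le1$.
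\end{proof}

\section{Safe Learning at the Optimal Rate}\label{sec:main}
\begin{thm}\label{thm:main}
Under Assumption \ref{as:P}, $\mathcal R(\epsilon)\le C\epsilon^\gamma$ for all small $\epsilon>0$. If, in addition, $g(p)$ has rank $m$ for every $p\in P$, then for all small $\epsilon>0$,
\[
c\,\epsilon^\gamma\le\mathcal R(\epsilon)\le C\epsilon^\gamma.
\]
\end{thm}
\begin{proof}
\emph{Upper bound.} Let $\tau$ and $q$ be as in Lemma \ref{lem:est}. There is a constant $C_1$ such that the following two statements hold for every $U$-valued input $u$.
\begin{enumerate}
\item[(i)] If one of $x_p^u$ and $x_q^u$ stays in $B(0,\chi)$ on $[0,t_f]$, then the other stays within $C_1\tau$ of it.
\item[(ii)] If $x_q^u$ stays in $B(0,\chi)$, then the true state, driven by $v_\tau$ on $[0,\tau]$ and by $u(t)$ for $t>\tau$, stays within $C_1\tau$ of $x_q^u$.
\end{enumerate}
Statement (i) is Lemma \ref{lem:finite}(b) with $K=\overline B(0,\chi+1)\times\Theta_P$. For small $\tau$, the bound itself prevents the second trajectory from leaving $K$. Statement (ii) follows from (i) and Gr\"onwall's inequality, since the two inputs differ by $O(\tau)$ in $L^1$ and $\|d\|\le\tau$.

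After probing, the controller selects an input $u$ for which $x_q^u$ has clearance $2C_1\tau$ and cost at most $J_{2C_1\tau}(q)+\tau$. It applies $u(t)$ for $t>\tau$, or zero if no input has this clearance.

Suppose that $\mu\geq3C_1\tau$ and $J_\mu(p)<\infty$. By (i), $J_{2C_1\tau}(q)\le J_\mu(p)+C_1T\tau$, so the required input exists. By (ii), the true state stays in $S$, and its cost is at most
\[
J_\mu(p)+(1+2C_1T+\operatorname{diam}U)\tau.
\]
The loss is therefore at most $C\tau$, uniformly over tasks.

\emph{Lower bound.} Apply Lemma \ref{lem:two} with $\overline u=\max_{u\in U}\|u\|$. Decrease $T_0$ so that $T_0\le T$ and all nominal trajectories from $P$ under $U$-valued inputs stay in $B(0,\chi')$ on $[0,T_0]$, for some $\chi'<\chi$. Let $\tau\coloneqq\omega(\epsilon/C)$, with $C$ from \eqref{eq:up}, and let $p$ and $q$ attain the maximum in \eqref{eq:omega}. Then $\rho\coloneqq\rho(p,q)\geq\tau\geq c\epsilon^\gamma$, and
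\begin{equation}\label{eq:hide}
\|y_p^u-y_q^u\|\le\epsilon\quad\text{on }[0,\tau]\text{ for every $U$-valued }u.
\end{equation}

Let $\bar v\coloneqq v_{T_0}$. By \eqref{eq:low} and \eqref{eq:sigma}, $\|y_p^{\bar v}-y_q^{\bar v}\|$ reaches $2c_1\rho$ somewhere on $[0,T_0]$, for a constant $c_1>0$. By Lemma \ref{lem:finite}(b), this function has Lipschitz constant at most $C\rho$. It is therefore at least $c_1\rho$ on a subinterval of $[0,T_0]$ of fixed length $2t_1$. The right half $I$ of that subinterval satisfies
\begin{equation}\label{eq:I}
I\subset[t_1,T_0],\qquad |I|=t_1,\qquad\|x_p^{\bar v}-x_q^{\bar v}\|\geq c_1\tau\ \text{ on }I.
\end{equation}

Fix a nonzero $b\in U$. Let $s\coloneqq\beta\tau$, where the constant $\beta\in(0,1]$ is selected below, and let $\epsilon$ be so small that $s<\min\{t_1,\chi-\chi'\}$. Let $\xi^p$ be the nominal state of $p$ under the input that equals $0$ on $[0,s]$ and $\bar v$ afterwards. Let $\xi^q$ be the nominal state of $q$ under the input that equals $b$ on $[0,s]$ and $\bar v$ afterwards. Consider the task with $t_f=T_0$, $S=B(0,\chi)$, $\ell=0$ for $t\le s$, and
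\[
\ell(t,x,u)=\|u-\bar v(t)\|+\min\big\{\|x-\xi^p(t)\|,\|x-\xi^q(t)\|\big\}\quad\text{for }t>s.
\]
For $\mu\le s$, this task has $J_\mu(p)=J_\mu(q)=0$.

Suppose that a controller has loss at most $\mu\le s$. Run it on $p$ with $d=\nu=0$, and let $u$ and $x$ be the resulting input and state. Run it also on $q$ with $d=0$, with $\nu=y_p^u-y_q^u$ on $[0,s]$, and with $\nu=0$ afterwards. This noise is admissible by \eqref{eq:hide}. By causality and uniqueness, the two runs have the same input on $[0,s]$. Let $z\coloneqq\int_0^su$.

In the first run, $\int_s^{T_0}\|u-\bar v\|\le\mu\le s$. Hence $x$ and $\xi^p$ stay within $C_2s$ of $x_p^{\bar v}$, and $\xi^q$ stays within $C_2s$ of $x_q^{\bar v}$, with $C_2$ independent of $\beta$. Select $\beta\le c_1/(4C_2)$. On $I$, \eqref{eq:I} then gives
\[
\|x-\xi^p\|\le2C_2s\le c_1\tau-2C_2s\le\|x-\xi^q\|.
\]
It follows that $\int_I\|x-\xi^p\|\le\mu$, so $\|x(t)-\xi^p(t)\|\le\mu/t_1$ at some $t\in I$. On $[s,t]$, the inputs that generate $x$ and $\xi^p$ differ by at most $\mu$ in $L^1$. Gr\"onwall's inequality, applied backwards in time, yields $\|x(s)-\xi^p(s)\|\le C\mu$.

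On the other hand, both trajectories move by $O(s)$ on $[0,s]$, so
\[
x_2(s)-\xi_2^p(s)=g(p)z+O(s^2).
\]
The rank condition and compactness of $P$ give $\|z\|\le C(\mu+s^2)$. The same argument for the second run gives $\|z-sb\|\le C(\mu+s^2)$. Thus $s\|b\|\le C(\mu+s^2)$, and $\mu\geq cs$ for small $\epsilon$. Therefore $\mathcal R(\epsilon)\geq c\epsilon^\gamma$.
\end{proof}

In particular, whenever an informed controller can complete a task with positive clearance, the learner completes it safely once $\epsilon$ is small enough. No input needs to be safe for all candidates at once. The lower bound uses a cost that depends on $\epsilon$. Section \ref{sec:obstacle} gives a fixed task in which safety alone forces the same rate.

\section{Stability and Performance on an Infinite Horizon}\label{sec:inf}
In this section, $S$ is a fixed bounded open set that contains the origin, and
\[
\ell(x,u)\coloneqq Q(x)+u^TRu,
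\]
where $Q\in C^2(S)$, $Q\geq0$, $Q(0)=0$, and $R$ is symmetric positive definite. The penalty $Q$ may be unbounded near $\partial S$. A box with a quadratic penalty in the barrier coordinates of \cite{Source} is a special case.

\subsection{Regulation without a smooth value function}
\begin{assum}\label{as:ctrb}
For every $\theta\in\Theta_P$, $f(0,\theta)=0$ and the linearization $(A_\theta,B_\theta)$ of \eqref{eq:sys} at $(x,u)=(0,0)$ is controllable.
\end{assum}

Let $a=(\mu,M,\lambda)$ be a triple of positive numbers. A \emph{plan of class} $a$ for $p$ is a $U$-valued input $\bar u$, together with $\bar x=x_p^{\bar u}$, such that $\bar x$ has clearance $\mu$ and $\|\bar x(t)\|+\|\bar u(t)\|\le Me^{-\lambda t}$ for all $t\geq0$. Let $V_a(p)$ be the infimum of $\int_0^\infty\ell(\bar x,\bar u)$ over these plans.

Under Assumption \ref{as:ctrb}, any safe trajectory that converges to the origin can be cut at a late time and steered to the origin at arbitrarily small cost. Hence, as $\mu\to0$ and $M\to\infty$, $V_a(p)$ decreases to the optimal cost over all safe convergent trajectories.

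The following lemma transfers a plan from one candidate to a nearby one.

\begin{lem}\label{lem:transfer}
Let $P$ be compact, let Assumption \ref{as:ctrb} hold, and fix $a$. There are $C,\lambda',\tau_0>0$ such that every plan $(\bar x,\bar u)$ of class $a$ for a candidate $q\in P$ determines an output feedback with the following property. Let $0<\tau\le\tau_0$ and $0\le\epsilon\le\tau$, and let $p\in P$ satisfy $\rho(p,q)\le\tau$. Drive $p$ by any $U$-valued input on $[0,\tau]$ and by the feedback afterwards. Then $u(t)\in U$, the state has clearance $\mu/2$, and for all $t\geq0$,
\[
\|x(t)\|+\|u(t)\|\le C(e^{-\lambda't}+\epsilon),\qquad
\int_0^{t}\ell(x,u)\le\int_0^\infty\ell(\bar x,\bar u)+C\tau+C\epsilon^2t.
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:transfer}.
\end{proof}

\begin{thm}\label{thm:inf}
Let Assumptions \ref{as:P} and \ref{as:ctrb} hold, and fix $a$. There are $C,\lambda''>0$ such that, for all small $\epsilon>0$, one $U$-valued controller achieves the following for every $p\in P$ with $V_a(p)<\infty$, all admissible $d$ and $\nu$, and all $t\geq0$:
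\[
x(t)\in S,\qquad\|x(t)\|\le C(e^{-\lambda''t}+\epsilon),\qquad
\int_0^{t}\ell(x,u)\le V_a(p)+C\epsilon^\gamma+C\epsilon^2t.
\]
\end{thm}
\begin{proof}
Let $\tau$ and $q$ be as in Lemma \ref{lem:est}. Apply Lemma \ref{lem:transfer} with the roles of $p$ and $q$ exchanged and with $\epsilon=0$. It turns each plan of class $a$ for $p$ into a plan for $q$ of a fixed class $a'=(\mu/2,C,\lambda')$, and gives $V_{a'}(q)\le V_a(p)+C\tau$. After probing, the controller selects a plan of class $a'$ for $q$ with cost at most $V_{a'}(q)+\tau$, and applies the corresponding feedback. Lemma \ref{lem:transfer}, now for the class $a'$, gives the three conclusions.
\end{proof}

\subsection{Regulation with a smooth value function}
In this subsection the input is unconstrained, as in \cite{Source}, and $P$ is any compact subset of $S\times\Theta$.

\begin{assum}\label{as:smooth}
For all $\theta\in\Theta$, $f(0,\theta)=0$, and $Q(x)\geq c\|x\|^2$ on $S$. There is a function $V\in C^3(S\times\Theta)$, with $V\geq0$ and $V(0,\theta)=0$, that solves the Hamilton-Jacobi-Bellman equation
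\[
\min_{u\in\mathbb R^m}\big(V_{x_1}x_2+V_{x_2}(f+gu)+\ell(x,u)\big)=0.
\]
For some $\overline V>\max_PV$, the set $\Omega\coloneqq\{(x,\theta)\in S\times\Theta_P\mid V\le\overline V\}$ is compact.
\end{assum}

\begin{assum}\label{as:id}
For some $N\geq1$ and some compact neighborhood $P'\subset S\times\Theta$ of $P$, the bound $\|p-q\|\le C\max_{k\le N}\Delta_k(p,q)$ holds on $P'\times P'$.
\end{assum}
By \eqref{eq:words}, Assumption \ref{as:id} holds with $N=1$ when the model is known.

Let $\kappa\coloneqq-\frac12R^{-1}g^TV_{x_2}^T$ and $\|z\|_R^2\coloneqq z^TRz$. Along any trajectory in $S$,
\begin{equation}\label{eq:HJB}
\dot V=-\ell(x,u)+\|u-\kappa(x,\theta)\|_R^2+V_{x_2}d.
\end{equation}
A trajectory of finite cost comes arbitrarily close to the origin, so $V$ is the nominal optimal cost and $\kappa$ is the optimal feedback. Since $V(\cdot,\theta)$ is minimal at the origin, $V_x(0,\theta)=0$ and $\kappa(0,\theta)=0$. On $\Omega$,
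\begin{equation}\label{eq:quad}
c\|x\|^2\le V\le C\|x\|^2,\qquad\|V_x\|\le C\|x\|.
\end{equation}
The lower bound holds because $Q\geq c\|x\|^2$ and optimal trajectories stay in $\Omega$, where they satisfy $\|\dot x\|\le C\|x\|$.

\begin{thm}\label{thm:smooth}
Let Assumptions \ref{as:smooth} and \ref{as:id} hold. There are $c,C,\lambda>0$ such that the following statements hold for all small $\epsilon>0$.
\begin{enumerate}
\item[(a)] One controller achieves, for every $p\in P$, all admissible $d$ and $\nu$, and all $t\geq0$,
\[
x(t)\in S,\qquad\|x(t)\|\le C(e^{-\lambda t}+\epsilon),\qquad\int_0^t\ell(x,u)\le V(p)+C\epsilon^{1/N}+C\epsilon^2t.
\]
\item[(b)] Suppose that $P$ contains $p$ and $q$ with $\Delta_k(p,q)=0$ for all $k<N$ and $\kappa(p)\neq\kappa(q)$. Consider any controller that always keeps the state in $S$. For some $p'\in\{p,q\}$ and some admissible noise, with $d=0$,
\[
\int_0^t\ell(x,u)\geq V(p')+c\,\epsilon^{1/N}\qquad\text{for all }t\geq C\epsilon^{-1/N}.
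\]
\end{enumerate}
\end{thm}
At $t=C\epsilon^{-1/N}$, the term $\epsilon^2t$ is $O(\epsilon^{1/N})$, so the two bounds match in order.

\begin{proof}
\emph{(a) Probing with decreasing amplitude.} Let $\tau\coloneqq\epsilon^{1/N}$, and let $J$ be the least integer with $2^J\geq\tau^{-1/2}$. The controller first runs consecutive stages $j=0,\dots,J$. Stage $j$ starts at time $s_j$, lasts $t_j\coloneqq2^j\tau$, and uses
\[
u(t)=b_j+\alpha_jv_{t_j}(t-s_j),\qquad\alpha_j\coloneqq2^{-j},
\]
where the probe $v$ is specified below. At the end of the stage, an estimate $q_j\in P'$ of $(x(s_j),\theta)$ is fitted to the data of that stage, as in \eqref{eq:fit}. The offsets are $b_0\coloneqq0$ and $b_{j+1}\coloneqq\kappa(q_j)$. These inputs are uniformly bounded, and the stages end at a time $t_*\le4\sqrt\tau$. Hence $(x(t),\theta)\in P'$ on $[0,t_*]$ for small $\epsilon$.

Consider the analytic family with drift $f+gb$, control effectiveness $\alpha g$, and additional parameters $(b,\alpha)$, on the compact set
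\[
P'\times\{b\mid\|b\|\le\textstyle\max_{P'}\|\kappa\|\}\times[0,1].
\]
Mark its vector fields, Lie derivatives, and differences with primes, and let $v$ be a probe of the order that Lemma \ref{lem:two} requires for it. For $\alpha>0$,
\[
F_i=F_i'/\alpha\quad(i\geq1),\qquad F_0=F_0'-\sum_ib_iF_i'/\alpha.
\]
The first differentiation introduces no factor $1/\alpha$, because $h_0=h_0'$ and $h_i=0$. Thus $\Delta_k\le C\alpha^{1-k}\Delta_k'$ for $1\le k\le N$, at points that share $(b,\alpha)$.

As in Lemma \ref{lem:est}, \eqref{eq:low} and \eqref{eq:sigma} give $t_j^k\Delta_k'\le C\epsilon$, $k\le N$, between $q_j$ and the true point. By Assumption \ref{as:id},
\begin{equation}\label{eq:stage}
\|q_j-(x(s_j),\theta)\|\le C\epsilon\,\alpha_j^{1-N}t_j^{-N}=C2^{-j}.
\end{equation}
The state moves by $O(t_j)$ during stage $j$, and $t_j\le4\cdot2^{-j}$. Consequently, $\|u-\kappa(x,\theta)\|\le C2^{-j}$ during stage $j$. Since $\sum_jt_j4^{-j}\le2\tau$, integration of \eqref{eq:HJB} yields
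\begin{equation}\label{eq:phase1}
\int_0^{t_*}\ell(x,u)+V(x(t_*),\theta)\le V(p)+C\tau.
\end{equation}

\emph{Observer-based control.} At time $t_*$, set $(\hat x,\hat\theta)\coloneqq q_J$. By \eqref{eq:stage}, the error of this estimate is $O(\sqrt\tau)$. From then on, use $u=\kappa(\hat x,\hat\theta)$ with the high-gain observer \cite{Khalil}
\[
\dot{\hat x}_1=\hat x_2+2L(y-\hat x_1),\qquad
\dot{\hat x}_2=f(\hat x,\hat\theta)+g(\hat x,\hat\theta)u+L^2(y-\hat x_1),
\]
where $L\geq1$. The following estimates hold as long as $(x,\theta)\in\Omega$ and $(\hat x,\hat\theta)$ lies in a fixed compact neighborhood of $\Omega$ in $S\times\Theta$. With $e\coloneqq x-\hat x$ and $\eta\coloneqq[Le_1;e_2]$,
\[
\dot\eta=L\begin{bmatrix}-2I_n&I_n\\-I_n&0\end{bmatrix}\eta+\begin{bmatrix}-2L^2\nu\\ \phi+d-L^2\nu\end{bmatrix},
\]
where $\phi\coloneqq f(x,\theta)-f(\hat x,\hat\theta)+(g(x,\theta)-g(\hat x,\hat\theta))u$. The functions $f$ and $\kappa$ are $C^2$ and vanish at $x=0$ for every parameter. Therefore
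\[
\|\phi\|+\|u-\kappa(x,\theta)\|\le C(\|e\|+\sqrt\tau\|x\|),
\]
with $C$ independent of $L$. The displayed matrix is Hurwitz and $\|e\|\le\|\eta\|$. Hence, for a fixed large $L$, there is a positive definite quadratic form $W(\eta)$ such that
\begin{equation}\label{eq:W}
\dot W\le-W+C\tau\|x\|^2+C\epsilon^2,\qquad\|u-\kappa(x,\theta)\|_R^2\le C_3(W+\tau\|x\|^2),
\end{equation}
and $W(t_*)\le C\tau$. By \eqref{eq:HJB} and \eqref{eq:quad}, the function $\mathcal V\coloneqq V+2C_3W$ satisfies
\begin{equation}\label{eq:VV}
\dot{\mathcal V}\le-\ell(x,u)-C_3W+C\big(\tau\|x\|^2+\epsilon\|x\|+\epsilon^2\big).
\end{equation}

For small $\epsilon$, Young's inequality gives $\dot{\mathcal V}\le-2\lambda\mathcal V+C\epsilon^2$ for some $\lambda>0$. By \eqref{eq:phase1}, it follows that $\mathcal V\le V(p)+C\tau<\overline V$. By \eqref{eq:W}, also $W\le C\tau$. Thus neither compact set is ever left, and $x(t)\in S$ for all $t$. By \eqref{eq:quad}, $\|x(t)\|\le C(e^{-\lambda t}+\epsilon)$. The last term in \eqref{eq:VV} therefore integrates to at most $C\tau+C\epsilon^2t$. Integrating \eqref{eq:VV} and adding \eqref{eq:phase1} proves (a).

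\emph{(b)} Let $s\coloneqq\beta\epsilon^{1/N}$ for a small constant $\beta>0$. Run the controller on $p$ with $d=\nu=0$, and let
\[
G_p\coloneqq\int_0^s\|u-\kappa(p^u)\|_R^2.
\]
Suppose that $G_p\le s$. By \eqref{eq:HJB}, $p^u$ stays in $\Omega$ on $[0,s]$, where $\kappa$ is bounded. The Cauchy-Schwarz inequality then gives $\int_0^s\|u\|\le\overline us$, with $\overline u$ independent of $\beta$ and of the controller.

Since $\sigma_s(p,q)\le Cs^N$, \eqref{eq:up} gives $\|y_p^u-y_q^u\|\le\epsilon$ on $[0,s]$ when $\beta$ is small. As in Theorem \ref{thm:main}, an admissible noise makes the controller apply the same input to $q$ on $[0,s]$. Define $G_q$ for that run in the same way. Both states move by $O(s)$, so $\kappa(p^u)$ and $\kappa(q^u)$ remain a fixed distance apart on $[0,s]$. Hence $G_p+G_q\geq cs$.

Whether or not $G_p\le s$, there is thus a run, on some $p'\in\{p,q\}$, with $G_{p'}\geq cs$. By \eqref{eq:HJB}, this run satisfies
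\[
\int_0^{t'}\ell(x,u)\geq V(p')+cs-V(x(t'),\theta)\qquad\text{for all }t'\geq s.
\]
If $\int_0^t\ell>V(p')+1$, there is nothing to prove. Otherwise, $Q\geq c\|x\|^2$ provides a time $t'\in[t/2,t]$ with $\|x(t')\|^2\le C/t$, and hence $V(x(t'),\theta)\le C/t$. This is at most $cs/2$ when $t$ exceeds a large multiple of $\epsilon^{-1/N}$, which proves (b).
\end{proof}

For a known analytic model under Assumption \ref{as:smooth}, Theorem \ref{thm:smooth} quantifies the gap anticipated in \cite{Source}. Apart from the running term $C\epsilon^2t$, output feedback costs $O(\epsilon)$ more than state feedback. This order is exact whenever $P$ contains two states with the same position and different optimal inputs.

\section{Examples}\label{sec:ex}
Two observations are used repeatedly. If $\|p-q\|\le C\max_{k\le N}\Delta_k(p,q)$ on $P\times P$, then $N_P=N$ is a valid choice, since each $h_w$ is Lipschitz on $P$. If two nominal outputs differ by $O(t^N)$, uniformly over $U$-valued inputs, then $\Delta_k=0$ for all $k<N$, by \eqref{eq:low} and \eqref{eq:sigma}.

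\subsection{Two-state systems}
Let $n=m=1$ and $g=1$. Suppose first that $f$ is a polynomial of degree at most $k$ in $x_1$ with unknown coefficients. Let $P$ be the product of a compact semialgebraic set of initial states, one of which is $[x_1^0;0]$, and a ball of coefficients. The word $00(01)^j$ yields $\partial^jf/\partial x_1^j$, so $N_P=2k+2$ is valid. Starting from $[x_1^0;0]$, the position moves by $O(t^2)$. Adding a multiple of $(x_1-x_1^0)^k$ to $f$ therefore changes the output by $O(t^{2k+2})$. By Lemma \ref{lem:gamma}, $\gamma=1/(2k+3)$.

Next, let $f=\theta x_1$ and $P=\{[1;0]\}\times[-1,1]$, so that $N_P=2$ and $\gamma=1/3$. For $Q=\|x\|^2$, $R=1$, and a large box $S$, Assumptions \ref{as:smooth} and \ref{as:id} hold with $N=2$. The Riccati equation gives $\kappa=-\theta-\sqrt{\theta^2+1}$ on $P$. By Theorem \ref{thm:smooth}, the optimal rate for this cost is $\epsilon^{1/2}$.

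The exponent need not be the reciprocal of an integer. Let $f=\theta^5+\theta^3x_1$ and $P=\{[0;1]\}\times[-1,1]$. For parameters $\theta$ and $\vartheta$, $\Delta_2=|\theta^5-\vartheta^5|$, and $\rho$ is comparable to $\Delta_3=|\theta^3-\vartheta^3|$. Hence $\Delta_2\geq c\rho^{5/3}$, and this order is attained at $\vartheta=0$. The least value of $\sigma_\tau$ subject to $\rho\geq\tau$ is thus of order $\tau^{11/3}$, so $\gamma=3/11$.

\subsection{Two-link manipulator}
Consider the manipulator of \cite{Source}, for which $g$ is the inverse of a known, position-dependent inertia matrix. The friction in joint $j$ at velocity $z$ is $\varphi_j(z)=\theta_jz+\theta_{j+2}\tanh z$. Let $P$ be the product of a compact semialgebraic set of initial states and a ball of the four friction coefficients. Theorems \ref{thm:main} and \ref{thm:inf} apply.

Since $g$ is invertible and independent of $x_2$, the words $00i_1\cdots i_k$ with nonzero letters $i_1,\dots,i_k$ determine the $k$th derivatives of the $\varphi_j$ at the initial velocities. The Wronskian of $z$ and $\tanh z$ vanishes only at $z=0$.

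If both joints are moving in every initial state, then $N_P=3$ is valid. Varying the coefficients with the initial friction held fixed gives the path in Lemma \ref{lem:gamma}, so $\gamma=1/4$.

If a joint can start at rest, then derivatives up to order three suffice, so $N_P=5$ is valid. Adding a multiple of $z-\tanh z=O(z^3)$ to the friction of a resting joint changes the output by $O(t^5)$, so $\gamma=1/6$. Learning from rest is therefore strictly harder.

\subsection{Obstacle avoidance}\label{sec:obstacle}
Consider a vehicle with position $[z_1;z_2]$ in an unknown crosswind,
\[
\ddot z_1=0,\qquad\ddot z_2=\theta z_1^k+u,\qquad|\theta|\le1,\quad|u|\le1.
\]
It starts at the origin with velocity $[1;0]$. Let $t_f=1$, and let $S$ be $B(0,10)$ with the obstacle $\{z_1=1,\ |z_2|\le1/2\}$ removed. Here $N_P=k+2$ and $\gamma=1/(k+3)$. Let $D\coloneqq(k+1)(k+2)$.

\begin{prop}
Let $\epsilon\in(0,1]$ and $\delta\coloneqq\epsilon^{1/(k+3)}$. For each of $\theta=\pm\delta$, an informed controller achieves clearance $\delta/(3D)$. Every controller hits the obstacle for one of these two values under some admissible noise.
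\end{prop}
\begin{proof}
Under $u=\operatorname{sign}\theta$, $|z_2(1)|=1/2+\delta/D$ and $|\dot z_2|\le2$. The distance to the obstacle at time $t$ is therefore at least
\[
\max\{1-t,\ \delta/D-2(1-t)\}\geq\delta/(3D).
\]
On $[0,\delta]$, the wind displaces the vehicle by at most $\delta^{k+3}/D\le\epsilon$. The noise can cancel this displacement for both values of $\theta$, so the controller applies a common input on $[0,\delta]$. By symmetry, assume that $\int_0^\delta(1-t)u\,\mathrm dt\le0$. For $\theta=\delta$,
\[
-\frac12+\frac\delta D\le z_2(1)\le\frac{(1-\delta)^2}{2}+\frac\delta D\le\frac12,
\]
which is a collision.
\end{proof}

The example also shows that analyticity cannot be weakened to smoothness. Replace $z_1^k$ by a smooth function that vanishes for $z_1\le1/2$ and is positive elsewhere. For a small fixed $\delta$, the informed controller still has positive clearance, but the two outputs coincide until $t=1/2$. The same argument then gives a collision without any noise.

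\section{Conclusion}
This paper determines the price of learning safely from noisy outputs in a single run, for finitely parameterized analytic systems in Brunovsky form. Under Assumption \ref{as:P} and a rank condition, the worst-case finite-horizon loss is of exact order $\epsilon^\gamma$, and one short probe followed by planning attains it. With a controllable linearization, the same rate is attained together with safety for all time. With a smooth value function and identifiability of order $N$, probing with decreasing amplitude attains $\epsilon^{1/N}$, which is optimal under the condition of Theorem \ref{thm:smooth}(b).

The results concern information rather than computation, since the controllers solve fitting and planning problems globally and without delay. The constants, and the range of $\epsilon$ on which the bounds hold, come from compactness arguments and are not explicit. The unmodeled dynamics must obey the same small bound as the noise. The exponent $\gamma$ is optimal over the class of finite-horizon tasks, and is not claimed to be optimal for each individual cost. Recursive implementations and task-specific exponents for nonsmooth value functions remain open.

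\begin{thebibliography}{99}
\bibitem{Yang} Y. Yang, K. G. Vamvoudakis, H. Modares, W. He, Y. Yin, and D. C. Wunsch, ``Safety-aware reinforcement learning framework with an actor-critic-barrier structure,'' in \emph{Proc. Amer. Control Conf.}, 2019.
\bibitem{Greene} M. L. Greene, P. Deptula, S. Nivison, and W. E. Dixon, ``Sparse learning-based approximate dynamic programming with barrier constraints,'' \emph{IEEE Control Syst. Lett.}, vol. 4, 2020.
\bibitem{MahmudP} S. M. N. Mahmud, S. A. Nivison, Z. I. Bell, and R. Kamalapurkar, ``Safe model-based reinforcement learning for systems with parametric uncertainties,'' \emph{Front. Robot. AI}, vol. 8, 2021.
\bibitem{Source} S. M. N. Mahmud, M. Abudia, S. A. Nivison, Z. I. Bell, and R. Kamalapurkar, ``Safety aware model-based reinforcement learning for optimal control of a class of output-feedback nonlinear systems,'' arXiv:2110.00271, 2021.
\bibitem{Ogri} T. E. Ogri, M. Qureshi, Z. I. Bell, W. A. Makumi, and R. Kamalapurkar, ``Safe output-feedback adaptive optimal control of affine nonlinear systems,'' arXiv:2510.20081, 2025.
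\bibitem{vanWijk} D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, and J. W. Burdick, ``Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error,'' arXiv:2604.19893, 2026.
\bibitem{Lef} R. Lefringhausen, A. Daniels, M. Fink, and S. Hirche, ``A Bayesian framework for safe optimal control of unknown systems from input-output data,'' arXiv:2611.03466, 2026.
\bibitem{Hutch} S. Hutchinson, N. Jiang, and M. Alizadeh, ``Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator,'' arXiv:2604.22158, 2026.
\bibitem{Ho} D. Ho, ``Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty,'' arXiv:2608.13651, 2026.
\bibitem{Sal} V. Saligrama, ``When can safe controllers adapt? Information before commitment,'' arXiv:2607.16895, 2026.
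\bibitem{Sussmann} H. J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol. 12, 1979.
\bibitem{Coron} J.-M. Coron, ``On the stabilization of controllable and observable systems by an output feedback law,'' \emph{Math. Control Signals Systems}, vol. 7, 1994.
\bibitem{ShimTeel} H. Shim and A. R. Teel, ``Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback,'' \emph{Automatica}, vol. 39, 2003.
\bibitem{Musavi} N. Musavi, Z. Guo, G. Dullerud, and Y. Li, ``Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees,'' arXiv:2411.00656, 2024.
\bibitem{Boulle} N. Boull\'e, D. Halikias, S. E. Otto, and A. Townsend, ``One-shot identification of analytic systems,'' arXiv:2611.30470, 2026.
\bibitem{GK} J.-P. Gauthier and I. Kupka, \emph{Deterministic Observation Theory and Applications}. Cambridge Univ. Press, 2001.
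\bibitem{FY} J.-P. Fran\c{c}oise and Y. Yomdin, ``Bernstein inequalities and applications to analytic geometry and differential equations,'' \emph{J. Funct. Anal.}, vol. 146, 1997.
\bibitem{DL} D. L. Donoho and R. C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Ann. Statist.}, vol. 19, 1991.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{Fliess} M. Fliess, ``Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives,'' \emph{Bull. Soc. Math. France}, vol. 109, 1981.
\bibitem{vdD} L. van den Dries, ``A generalization of the Tarski-Seidenberg theorem, and some nondefinability results,'' \emph{Bull. Amer. Math. Soc.}, vol. 15, 1986.
\bibitem{vdDM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, 1996.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:finite}}\label{app:finite}
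(a) Let $D_w(p,q)\coloneqq h_w(p)-h_w(q)$. The derivative of $D_w$ along the vector field $(F_i(p),F_i(q))$ is $D_{wi}$.

Fix $\xi\in P\times P$. The ring of germs of real-analytic functions at $\xi$ is Noetherian. Hence the ideals generated by the components of the $D_w$ with $|w|\le k$ stabilize at some $k=N(\xi)$. On an open neighborhood $O_\xi$ of $\xi$, each component of each $D_w$ with $|w|=N(\xi)+1$ is then a combination, with analytic coefficients, of the components of the $D_{w'}$ with $|w'|\le N(\xi)$.

Differentiating these identities along the vector fields above shows, by induction, that every longer word has such a representation on the same set $O_\xi$. Cover $P\times P$ by finitely many open sets, each with compact closure in some $O_\xi$, and let $N_P$ be the largest of the corresponding $N(\xi)$. For each $k$, the finitely many coefficients are bounded on these sets, which proves (a).

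(b) Apply (a) to $K$, and let $r(t)\coloneqq\max_{j\le N_K}\Delta_j(p^u(t),q^u(t))$. Along the two trajectories, $\dot D_w=\sum_{i=0}^mu_iD_{wi}$ and $\Delta_{N_K+1}\le Cr$. Thus
\[
r(t)\le r(0)+C\int_0^t(1+\|u\|)\,r,
\]
and $r(t)\le e^{CE}r(0)$. Part (a) for $P$ gives $r(0)\le C\rho(p,q)$. Part (a) for $K$ gives $\Delta_k(p^u(t),q^u(t))\le Cr(t)$. \qed

\subsection{Proof of Lemma \ref{lem:probe}}\label{app:probe}
Select pairwise disjoint dense subsets $Z_i=\{s_{i1},s_{i2},\dots\}$ of $(0,1)$, for $i=1,\dots,m$, and let
\[
v_i(s)\coloneqq\frac rm\sum_{j:\,s_{ij}\le s}2^{-j}.
\]
Each $v_i$ is monotone and jumps exactly on $Z_i$, and $\|v\|\le r$. It is shown by induction that $v$ is a probe of every order. Order zero is trivial.

Suppose that $\sum_{|w|\le N}c_wE_w[v]=0$ on $[0,1]$. Evaluation at zero gives $c_\emptyset=0$. Differentiation gives
\[
Y_0+\sum_{i=1}^mv_iY_i=0\quad\text{almost everywhere},\qquad Y_i\coloneqq\sum_{|w|\le N-1}c_{iw}E_w[v].
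\]
The $Y_i$ are continuous, so the left-hand side has one-sided limits everywhere, and these limits vanish. At a point $s\in Z_i$, only $v_i$ jumps, and hence $Y_i(s)=0$. By density, $Y_i=0$ for $i\geq1$, and then $Y_0=0$. By the induction hypothesis, all coefficients vanish.

For fixed $N$, the Gram determinant of the $E_w[v]$ is continuous in $v$ with respect to the $L^1$ norm. A sufficiently close step function with the same bound is therefore a probe of order $N$. \qed

\subsection{Proof of Lemma \ref{lem:two}}\label{app:two}
Increase $\overline u$ so that it bounds $v$. Let $K\subset\mathcal M$ be a compact neighborhood of $P$. For small $T_0$, all trajectories under consideration stay in $K$.

Iterating $\dot D_w=\sum_iu_iD_{wi}$ gives the truncated Chen-Fliess expansion \cite{Fliess}
\[
y_p^u(t)-y_q^u(t)=\sum_{|w|\le N_P}D_w(p,q)E_w[u](t)+\mathcal E(t).
\]
The remainder $\mathcal E$ is a finite sum of $(N_P+1)$-fold iterated integrals. Their innermost factors are the functions $D_w(p^u(\cdot),q^u(\cdot))$ with $|w|=N_P+1$. By Lemma \ref{lem:finite}(b) and \eqref{eq:sigma}, for $t\le\tau$,
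\[
\|\mathcal E(t)\|\le C\tau^{N_P+1}\rho(p,q)\le C\tau\sigma_\tau(p,q).
\]
Since $|E_w[u](t)|\le C\tau^{|w|}$, the bound \eqref{eq:up} follows.

For the probe, $E_w[v_\tau](\tau s)=\tau^{|w|}E_w[v](s)$. Linear independence and the equivalence of norms in finite dimensions give
\[
\max_{s\in[0,1]}\Big\|\sum_{|w|\le N_P}c_wE_w[v](s)\Big\|\geq c\max_w\|c_w\|
\]
for all vectors $c_w\in\mathbb R^n$. With $c_w=\tau^{|w|}D_w(p,q)$, the left-hand side of \eqref{eq:low} is at least $(c-C\tau)\sigma_\tau(p,q)$. Decreasing $T_0$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:gamma}}\label{app:gamma}
If $\rho\geq\tau$ and $\sigma_\tau\le\epsilon$, then \eqref{eq:sigma} gives $\tau^{N_P+1}\le\epsilon$. Hence $\omega(\epsilon)\le\epsilon^{1/(N_P+1)}$. The pair in Assumption \ref{as:P} has $\Delta_0=0$, so $\sigma_\tau\le C\tau$. It has $\rho>0$ by Lemma \ref{lem:finite}(b). Hence $\omega(\epsilon)\geq c\epsilon$ for small $\epsilon$.

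The set $P$ is compact and semialgebraic, and each $h_w$ is analytic near $P$. Formula \eqref{eq:omega} therefore makes $\omega$ definable in $\mathbb R_{\mathrm{an}}$, the real field with restricted analytic functions. A function of one variable that is definable in $\mathbb R_{\mathrm{an}}$ either vanishes for all small positive arguments or is asymptotic at $0^+$ to a nonzero multiple of a rational power \cite{vdD,vdDM}. Together with the two bounds above, this proves the first claim.

Along the path in the second claim, $\rho(q_0,q_s)$ takes every small value $\tau$, and at such a point $\sigma_\tau(q_0,q_s)=\tau^{N_P+1}$. Hence $\omega(\epsilon)\geq\epsilon^{1/(N_P+1)}$ for small $\epsilon$. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}
Let $\theta$ and $\hat\theta$ be the parameters of $p$ and $q$, and let $H\coloneqq[I_n\ \ 0]$. The pair $(A_\vartheta,H)$ is observable for every $\vartheta$, by the Brunovsky form. Assumption \ref{as:ctrb} and compactness of $\Theta_P$ have two standard consequences.

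First, there are uniformly bounded gains $K_\vartheta$ and $L_\vartheta$, and constants $C_0,\lambda_0>0$, such that for all $\vartheta\in\Theta_P$,
\[
\mathcal A_\vartheta\coloneqq\begin{bmatrix}A_\vartheta&B_\vartheta K_\vartheta\\L_\vartheta H&A_\vartheta+B_\vartheta K_\vartheta-L_\vartheta H\end{bmatrix}
\quad\text{satisfies}\quad\|e^{\mathcal A_\vartheta t}\|\le C_0e^{-2\lambda_0t}.
\]
Second, by the implicit function theorem, there is $r>0$ with the following property. For every $\vartheta\in\Theta_P$, any two points of $\overline B(0,r)$ are joined in unit time by a nominal trajectory in $\overline B(0,1)$ with a $U$-valued input.

\emph{Model error near the origin.} Fix $T_1\geq1$ with $Me^{-\lambda T_1}\le r$. Given $z\in\overline B(0,r)$, consider the input that follows $\bar u$ until $T_1$ and then steers $q$ to $z$. This input is used only in the analysis. By Lemma \ref{lem:finite}(b) and \eqref{eq:words}, for small $\tau$ it takes $p$ to a state $z'$ with
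\[
\|z'-z\|+\|f(z',\theta)-f(z,\hat\theta)\|+\|g(z',\theta)-g(z,\hat\theta)\|\le C\tau.
\]
Thus $\tilde f\coloneqq f(\cdot,\theta)-f(\cdot,\hat\theta)$ and $\tilde g\coloneqq g(\cdot,\theta)-g(\cdot,\hat\theta)$ are $O(\tau)$ on $\overline B(0,r)$. Since $\tilde f(0)=0$, Taylor's formula at radius $\sqrt\tau$ gives
\begin{equation}\label{eq:AB}
\|A_\theta-A_{\hat\theta}\|+\|B_\theta-B_{\hat\theta}\|\le C\sqrt\tau.
\end{equation}
Also $\|\tilde f(\bar x)+\tilde g(\bar x)\bar u\|\le C(\|\bar x\|+\|\bar u\|)$. Hence, for $t\geq T_1$,
\begin{equation}\label{eq:mis}
\|\tilde f(\bar x)+\tilde g(\bar x)\bar u\|\le C\min\{\tau,e^{-\lambda t}\}.
\end{equation}

\emph{The feedback.} Let $T_2\geq T_1$ be selected below. Use $u=\bar u$ on $(\tau,T_2]$. As in statement (ii) in the proof of Theorem \ref{thm:main}, $\|x-\bar x\|\le C(T_2)\tau$ on $[0,T_2]$. For $t>T_2$, use
\[
u=\bar u+K_{\hat\theta}\eta,\qquad
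\dot\eta=(A_{\hat\theta}+B_{\hat\theta}K_{\hat\theta})\eta+L_{\hat\theta}(y-\bar x_1-H\eta),\qquad\eta(T_2)=0.
\]
Let $\zeta\coloneqq[x-\bar x;\eta]$. Expanding the true dynamics about $(\bar x,\bar u)$ and using \eqref{eq:AB} and \eqref{eq:mis} gives $\dot\zeta=\mathcal A_{\hat\theta}\zeta+\psi$. As long as $\|\zeta\|\le1$,
\[
\|\psi\|\le C_4\big(e^{-\lambda t}+\sqrt\tau+\|\zeta\|\big)\|\zeta\|+C_4\big(\min\{\tau,e^{-\lambda t}\}+\epsilon\big),
\]
with $C_4$ independent of $T_2$.

Select $T_2$ large, and $r_0\le1$ and $\tau_0$ small, so that $C_4(e^{-\lambda T_2}+\sqrt{\tau_0}+r_0)\le\lambda_0/C_0$, and so that $u\in U$ whenever $t>T_2$ and $\|\zeta\|\le r_0$. While $\|\zeta\|\le r_0$, variation of constants and Gr\"onwall's inequality give
\[
\|\zeta(t)\|\le C\tau e^{-\lambda_0(t-T_2)}+C\int_{T_2}^te^{-\lambda_0(t-s)}\big(\min\{\tau,e^{-\lambda s}\}+\epsilon\big)\,\mathrm ds.
\]
The right-hand side is $O(\tau)$. After a further decrease of $\tau_0$, it stays below $r_0$, and so the bound holds for all $t\geq T_2$. With $\lambda'\coloneqq\frac12\min\{\lambda,\lambda_0\}$, it follows that for $t>\tau$,
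\[
\delta(t)\coloneqq\|x-\bar x\|+\|u-\bar u\|\le C\big(\min\{\tau,e^{-\lambda't}\}+\epsilon\big)\le C\tau.
\]
Together with the bound on $[0,T_2]$, this proves the clearance and decay claims for small $\tau_0$.

\emph{The cost.} The segment from $\bar x(t)$ to $x(t)$ lies in the compact set of points at distance at least $\mu/2$ from the complement of $S$. On this set, $\|\nabla Q(z)\|\le C\|z\|$, because $Q$ is $C^2$ and minimal at the origin. Hence, for $t>\tau$,
\[
|\ell(x,u)-\ell(\bar x,\bar u)|\le C(e^{-\lambda t}+\delta)\delta\le C\big(\tau e^{-\lambda't}+\epsilon^2\big).
\]
On $[0,\tau]$, the same difference is bounded by a constant. Integration completes the proof. \qed

\end{document}
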